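\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Prb}{\mathrm{P}}
\newcommand{\Pt}{\widetilde{\mathrm{P}}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Do}{\mathrm{do}}
\newcommand{\anc}{\mathrm{Anc}}
\newcommand{\comp}{\mathrm{comp}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Xb}{\overline{\mathcal{X}}}
\newcommand{\sm}{\setminus}
\newcommand{\ov}{\mathbin{\triangleright}}
\newcommand{\eps}{\varepsilon}
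\newcommand{\MJ}{M^{J}_{|S}}
\newcommand{\mo}{\mathsf{m}}
\newcommand{\one}{\mathbf{1}}

\title{Structural Causal Models with Latent Selection:\\ A Sharp Threshold for Keeping the Ancestors Intervenable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditioning operation of Chen, Zoeter and Mooij turns a Structural Causal Model (SCM) with latent selection into an SCM without selection, at the price of making all ancestors of the selection non-intervenable. We extend this operation and its main theorem so that a chosen set $J$ of ancestors stays intervenable; their theorem is the case $J=\emptyset$. Suppose that the nodes in $J$ have some private noise, and that the selection probability is a product of factors, each of relative strength at most $\eps$, depending on at most $k$ nodes of $J$, and overlapping at most $\Delta$ factors. If $\eps\le c/(\Delta b^k)$, where $b$ and $c$ are explicit functions of the noise level, then the new operation yields a simple SCM that reproduces the selected interventional distributions exactly. The bound does not depend on the size of the model, and cycles, latent confounders and general state spaces are allowed. Above $C/(\Delta b^k)$, with the same $b$, there are models that no simple SCM represents, so the threshold is determined up to a constant factor. As an application, every sufficiently weakly coupled Markov random field is generated by a simple SCM in which intervening coincides with conditioning.
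\end{abstract}

\section{Introduction}

\citet{chen2024} showed how to remove a latent selection mechanism from a Structural Causal Model (SCM) $M$. Write $X_S=1$ for the event that a unit is selected. Their conditioned SCM $M_{|S}$ keeps the causal mechanisms of $M$ and replaces the exogenous distribution by its posterior given this event. Their main theorem \citep[Theorem~3.14]{chen2024} identifies its potential outcomes:
\begin{equation}\label{eq:czm}
\Prb_{M_{|S}}\big(\{X(x_{T_i})\}_{i}\big)=\Prb_M\big(\{X(x_{T_i})\}_{i}\mid X_S=1\big).
\end{equation}
Hence $M_{|S}$ predicts the result $\Prb_M(X\mid\Do(x_T),X_S=1)$ of an experiment followed by selection, provided that $T$ contains no ancestor of $S$. The ancestors of $S$ are declared non-intervenable. Some restriction is needed, since there are models whose selected interventional distributions come from no simple SCM \citep[Proposition~D.1]{chen2024}.

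This restriction excludes every treatment that affects who remains in the sample, however slightly. In this article we determine the strength of selection up to which it can be lifted.

\subsection{Motivation}

An intervention on an ancestor of $S$ changes which units are selected, so the posterior of the exogenous variables varies from one experiment to the next. An SCM has a single exogenous distribution for all experiments. Moreover, its mechanisms see the values of the other variables but are not told whether these values were set by an experimenter. An exact representation has to overcome both obstacles.

\paragraph*{Motivating questions}
\begin{enumerate}[label=Q\arabic*]
\item Is there a conditioning operation that extends \eqref{eq:czm} and is also correct for interventions on ancestors of $S$? (Definition~\ref{def:op}, Theorem~\ref{thm:semantics})
\item Does it apply to arbitrarily large models with many selection steps, whose total effect is large? (Theorem~\ref{thm:admissible})
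\item Can any other simple SCM tolerate substantially stronger selection? (Theorem~\ref{thm:sharp})
\end{enumerate}

\paragraph*{A motivating example}
\begin{example}[Two raters]\label{ex:raters}
Two raters give independent uniform verdicts $X_1,X_2\in\{-1,1\}$. A case is archived with probability $(1+\eps X_1X_2)/2$, so the graph is $1\to S\leftarrow 2$. In the archive the verdicts have correlation $\eps$. If the first verdict is forced to be $x$, then the archived second verdicts have mean $\eps x$, and symmetrically. The model $M_{|S}$ has the right correlation, but it predicts mean $0$ in both experiments.

Consider instead the following SCM without selection. A fair coin picks a leader $i\in\{1,2\}$, whose equation is $X_i=N$ for a uniform sign $N$. The other rater outputs a random sign with mean
\[
\eps X_i\quad\text{if } X_i=N,\qquad\qquad 3\eps X_i\quad\text{if } X_i\ne N .
\]
This makes sense for $\eps\le 1/3$. The graph has a cycle, but the equations have a unique solution under every intervention. Without intervention $X_i=N$, and the correlation is $\eps$. Under $\Do(X_1=x)$ the mean of $X_2$ is $\frac12\cdot0+\frac12\cdot\frac{\eps+3\eps}{2}\,x=\eps x$. Thus all selected interventional distributions are reproduced. For $\eps>1/3$ no simple SCM reproduces them (Proposition~\ref{prop:parity}).
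\end{example}

The example contains two of our ingredients. A discrepancy between a variable and its own noise reveals that an intervention took place, and a random order gives each variable a chance to react to the others.

\subsection{Our contribution}

For a set $J$ of nodes with private noise we define a conditioned SCM $\MJ$ without selection. It satisfies
\begin{equation}\label{eq:intro}
\Prb_{\MJ}\big(\{X(x_D,x_{T_i})\}_{i}\big)=\Prb_M\big(\{X(x_D,x_{T_i})\}_{i}\mid X_S(x_D)=1\big)
\end{equation}
for all $D\subseteq J$ and all $T_i$ disjoint from $J$. The selection event on the right is now the one that occurs \emph{under} the intervention $x_D$. For $J=\emptyset$ this is \eqref{eq:czm}, with no additional hypothesis. If $J$ contains all observed ancestors of $S$, then every observed variable remains intervenable.

The model $\MJ$ exists whenever an explicit density is nonnegative. Suppose that each node of $J$ is overridden by its private noise with probability $\eta$, and by any particular value with probability at most $\alpha$. Put
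\begin{equation}\label{eq:b}
b=1+\frac{2(1-\alpha)(1-\eta+\alpha)}{\eta-\alpha}.
\end{equation}
Suppose that the selection probability is a product of factors of relative strength at most $\eps$, each depending on at most $k$ nodes of $J$ and overlapping at most $\Delta$ factors. A further factor that is unaffected by $J$ may be arbitrarily strong. We prove the following.
\begin{enumerate}[label=(\roman*)]
\item If $\Delta\eps b^k\le\max\{\alpha,1/k\}/500$, then $\MJ$ exists and is a simple SCM, whatever the number of variables and factors (Theorems~\ref{thm:semantics} and~\ref{thm:admissible}).
\item If $b^k\ge12$ and $\Delta\eps b^k\ge8$, then some acyclic model with these parameters is represented by no simple SCM. For fixed $\alpha>0$, the threshold has order $1/(\Delta b^k)$ uniformly in $k\ge2$ and $\Delta\ge1$ (Theorem~\ref{thm:sharp}).
\item For selection on the parity of $k$ fair signs, $\MJ$ exists exactly when some simple SCM represents the model (Proposition~\ref{prop:parity}).
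\item In the range covered by (i), every acyclic SCM, including $M_{|S}$, can have an error arbitrarily close to $1$ in total variation (Proposition~\ref{prop:acyclic}).
\end{enumerate}

\subsection{Connections to related work}

The closest work is \citet{chen2024}, which builds on the simple SCMs of \citet{bongers2021}. After their impossibility result, Chen et al.\ discuss special cases in which ancestors of $S$ need no separate treatment and suggest looking for further conditions. Their Appendix~D.3 lets the posterior depend on non-stochastic input nodes. Our model has no input nodes or regime indicators.

\citet{carey2025} point out that the conditioned graph loses the interventional behavior of $1\to S\leftarrow 2$. They introduce a richer class of graphs, which retain the selection, and characterize equivalence under experiments that record both the natural and the assigned value of each variable. Other recent work treats identification \citep{chen2026} and interventional causal discovery \citep{dai2025,hou2026} under selection. \citet{ferradini2025} go in the opposite direction to ours and rewrite cyclic models as acyclic models with post-selection. \citet{lauritzen2002} explain intervention by conditioning in chain graphs through the equilibrium of a Gibbs sampler; see also \citet{schmidt2009} and \citet{teh2026}. There the equilibrium is the stationary law of a Markov chain, whereas we require static equations with a unique solution under every intervention. We know of no earlier quantitative criterion for removing post-treatment selection from an SCM.

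Several of our tools are classical. Private noise is the splitting of a minorized kernel \citep{nummelin1978}. Mixtures of causal orders are familiar from the study of process matrices \citep{oreshkov2012}. Our correction for undetected interventions is a form of inverse probability weighting \citep{horvitz1952}, and our decomposition over nodes is the integral formula of \citet{owen1972} for Shapley values. Positivity rests on the inductive argument for polymer partition functions \citep{gruber1971,dobrushin1996}, which is closely related to the Lov\'asz local lemma \citep{scott2005}. The impossibility results use the inclusion--exclusion inequalities of \citet{kang2006}.

\subsection{Outline}

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:theory} defines the operation, states the main results and discusses their interpretation. Section~\ref{sec:app} applies them to causal Bayesian networks and Markov random fields. The results of Section~\ref{sec:theory} are proved in Appendix~\ref{app:proofs}.

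\section{Preliminaries and notation}\label{sec:pre}

\subsection{Structural Causal Model (SCM)}

\begin{definition}[Simple SCM; \citealp{bongers2021}]
An SCM consists of finitely many endogenous variables $X_V$, finitely many independent exogenous variables $X_W$, all with values in standard measurable spaces, and a measurable map $f:\Xc_V\times\Xc_W\to\Xc_V$. It is \textbf{simple} if for each $R\subseteq V$ there is a measurable map $g^R$ such that, for almost all $x_W$ and all $x_V$,
\[
x_R=f_R(x_V,x_W)\iff x_R=g^R(x_{V\sm R},x_W).
\]
The \textbf{potential outcome} of the hard intervention $\Do(x_T)$ is $X_V(x_T)=(g^{V\sm T}(x_T,X_W),x_T)$. Its law is written $\Prb(X_V\mid\Do(x_T))$.
\end{definition}

Acyclic SCMs are simple. A set $L$ of latent endogenous nodes is marginalized by substituting $g^L$ into the other equations. This preserves simplicity and the potential outcomes of the remaining variables \citep{bongers2021}. We therefore keep latent nodes in $V$ and marginalize them at the end.

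\subsection{Private noise}

\begin{definition}[Private noise]\label{def:noise}
Let $J\subseteq V$ and $0\le\alpha<\eta\le1$ with $\alpha\le1/2$. An SCM $M$ has \textbf{$(\eta,\alpha)$-noise at $J$} if its exogenous variables split into $U$ and $N=(N_v)_{v\in J}$ such that:
\begin{enumerate}[label=(\roman*)]
\item $N_v$ takes values in $\Xb_v=\Xc_v\,\dot\cup\,\{*\}$, and its law $\nu_v$ satisfies $\nu_v(\{*\})=1-\eta$ and $\nu_v(\{x\})\le\alpha$ for all $x\in\Xc_v$;
\item the structural equations are
\begin{equation}\label{eq:noisy}
X_v=\begin{cases}N_v&\text{if } v\in J\text{ and }N_v\ne *,\\ f_v(X_V,U)&\text{otherwise,}\end{cases}
\end{equation}
where $f$ is the mechanism of a simple SCM with exogenous variables $U$.
\end{enumerate}
\end{definition}

For $J=\emptyset$ this only says that $M$ is simple. In a causal Bayesian network it amounts to a positivity assumption at the nodes of $J$ (Corollary~\ref{cor:cbn}).

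\begin{notation}[Regimes]
We encode an intervention $x_D$ with $D\subseteq J$ by the \textbf{regime} $r\in\Xb_J$ that equals $x_D$ on $D$ and $*$ elsewhere. For $r,n\in\Xb_J$, let $(r\ov n)_v$ be $r_v$ if $r_v\ne*$, and $n_v$ otherwise. For $z\in\Xb_J$ and $T\subseteq V\sm J$, let $G(u,z;x_T)$ be the solution of the equations $x=f(x,u)$ after setting $T$ to $x_T$ and each $v\in J$ with $z_v\ne*$ to $z_v$. By making $f$ constant on a null set of values $u$, we may assume that this solution exists and is unique for every $u$. The map $G$ is measurable, $M$ is simple, and
\begin{equation}\label{eq:po}
X_V(x_D,x_T)=G(U,r\ov N;x_T).
\end{equation}
We write $G(u,z)$ when $T=\emptyset$.
\end{notation}

\section{Theory}\label{sec:theory}

Throughout this section $M$ has $(\eta,\alpha)$-noise at $J$, and $b$ is given by \eqref{eq:b}.

\subsection{SCM with modular selection mechanism}

A selection mechanism is a measurable function $p(x_V,u)\in[0,1]$, the probability that a unit is retained. Formally we add a childless node $X_S=\one\{E<p(X_V,U)\}$, with $E$ independent and uniform on $[0,1]$. Selection on an event $\{X_A\in\mathcal A\}$, as in \citet{chen2024}, is the case $p=\one_{\mathcal A}(x_A)$. Put
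\[
\sigma(u,z)=p(G(u,z),u).
\]
In regime $r$, a unit with exogenous values $(u,n)$ is retained with probability $\sigma(u,r\ov n)$.

\begin{definition}[Modular selection]\label{def:modular}
Let $\eps\in[0,1)$, and let $k,\Delta\ge1$ be integers. The selection is \textbf{$(\eps,k,\Delta)$-modular} if, for almost all $u$ and all $z$,
\[
\sigma(u,z)=\sigma_0(u)\prod_{s\in F}\big(1+\varphi_s(u,z)\big),
\]
with a finite set $F$ and measurable functions satisfying the following conditions.
\begin{enumerate}[label=(\roman*)]
\item $\sigma_0\ge0$ and $0<\E\sigma_0(U)<\infty$. Let $\Pt(du)\propto\sigma_0(u)\Prb(du)$, and group the components of $U$ into blocks that are independent under $\Pt$.
\item $|\varphi_s|\le\eps$, and $\varphi_s$ depends only on a set $W_s$ of blocks of $u$ and on $z_{J_s}$, where $J_s\subseteq J$ and $|J_s|\le k$.
\item Call $s,s'\in F$ adjacent if $W_s\cap W_{s'}\ne\emptyset$ or $J_s\cap J_{s'}\ne\emptyset$. Each $s$ is equal or adjacent to at most $\Delta$ elements of $F$.
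\end{enumerate}
\end{definition}

\begin{remark}\label{rem:modular}
Three cases should be kept in mind.
\begin{enumerate}[label=(\arabic*)]
\item If $J=\emptyset$, every selection of positive probability is modular, with $F=\emptyset$ and $\eps=0$.
\item If $(1-\eps)\sigma_0(u)\le\sigma(u,z)\le(1+\eps)\sigma_0(u)$, a single factor suffices, with $k=|J|$ and $\Delta=1$. Only the dependence of the selection on $J$ has to be weak.
\item Suppose that a unit has to pass several selection nodes $s$ with independent private randomness, and that the pass probability of $s$ lies in $[c_s(1-\eps),c_s(1+\eps)]$ for some $c_s>0$. Then we can take $\sigma_0$ constant and let $J_s$ and $W_s$ be the ancestors of $s$ in $J$ and among the components of $U$.
\end{enumerate}
\end{remark}

From now on the selection is $(\eps,k,\Delta)$-modular. It then has positive probability in every regime.

\subsection{Conditioning operation with intervenable ancestors}

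\subsubsection{Definition}

The operation has four steps:
\begin{enumerate}[label=(\roman*)]
\item expand the regime-dependent posterior of $(U,N)$ into local terms;
\item divide each term among the exogenous variables that will carry it;
\item replace the regime, which mechanisms cannot see, by an unbiased correction computed from values that they can see;
\item draw $N$ and $U$ sequentially, in a random order of the nodes, and feed them to the original equations.
\end{enumerate}

Let $\comp(A)$ be the set of connected components of $A\subseteq F$. The letter $C$ always denotes a nonempty connected subset of $F$, and $J_C$ and $W_C$ are the unions of the $J_s$ and $W_s$ over $s\in C$. For a family $\xi=(\xi_C)_C$ put
\[
\Xi_A(\xi)=\sum_{B\subseteq A}\ \prod_{C\in\comp(B)}\xi_C .
\]
The operator $\E_U$ integrates $u$ against $\Pt$, the operator $\E_v$ integrates $n_v$ against $\nu_v$, and $\E_N=\prod_{v\in J}\E_v$. The identity operator is $I$.

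\paragraph{Step (i).} For $A\subseteq F$ define
\[
h_A(u,n,r)=\frac{\prod_{s\in A}(1+\varphi_s(u,r\ov n))}{\E_U\E_N\prod_{s\in A}(1+\varphi_s(u,r\ov n))},
\qquad w_A=\sum_{B\subseteq A}(-1)^{|A\sm B|}h_B .
\]
By Bayes' rule, $h_F(\cdot,\cdot,r)$ is the density of $(U,N)$ given selection in regime $r$, relative to $\Pt\otimes\nu$ with $\nu=\bigotimes_v\nu_v$. By independence, $h_A$ and hence $w_A$ factorize over the components of $A$. M\"obius inversion gives
\begin{equation}\label{eq:expansion}
h_F=\Xi_F(w),\qquad\text{and}\qquad \E_U\E_Nw_C=0
\end{equation}
because every $h_B$ has mean one. The function $w_C$ depends only on the blocks in $W_C$ and on $(n_v,r_v)_{v\in J_C}$. It does not depend on $n_v$ when $r_v\ne*$.

\paragraph{Step (ii).} Let $K_{j,t}=tI+(1-t)\E_j$, and put
\[
w_{C,U}=(I-\E_U)w_C,\qquad
w_{C,v}=\int_0^1(I-\E_v)\prod_{j\in J_C\sm v}K_{j,t}\ \E_Uw_C\,dt\quad(v\in J_C).
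\]
Summed over $v$, the integrands form the derivative in $t$ of $\prod_{j\in J_C}K_{j,t}\,\E_Uw_C$. By \eqref{eq:expansion}, therefore,
\begin{equation}\label{eq:split}
w_C=w_{C,U}+\sum_{v\in J_C}w_{C,v}.
\end{equation}

\paragraph{Step (iii).} If $n_v\notin\{*,x_v\}$, then by \eqref{eq:noisy} the value $x_v$ must come from an intervention. The following operator turns a function $H$ of $(n_v,r_v)$ into a function of $(n_v,x_v)\in\Xb_v\times\Xc_v$:
\begin{equation}\label{eq:L}
(L_vH)(n,x)=\begin{cases}
H(n,*)&\text{if } n\in\{*,x\},\\[1ex]
\dfrac{\int H(n',x)\,\nu_v(dn')-(1-\eta)H(*,*)-\nu_v(\{x\})H(x,*)}{\eta-\nu_v(\{x\})}&\text{otherwise.}
\end{cases}
\end{equation}
The second case has probability $\eta-\nu_v(\{x\})$, so
\begin{equation}\label{eq:unbiased}
\int (L_vH)(n,x)\,\nu_v(dn)=\int H(n,x)\,\nu_v(dn)\qquad\text{for all }x\in\Xc_v .
\end{equation}
Operators acting on different coordinates commute. Write $L_R=\prod_{v\in R}L_v$ for $R\subseteq J$.

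\paragraph{Step (iv).} Let $\pi=(\pi_1,\dots,\pi_{|J|})$ be an ordering of $J$, and let $\ell$ be the last element of $J_C$ in this ordering. Define
\[
\xi^\pi_C=|J_C|\;L_{J_C\sm\ell}\big(w_{C,\ell}\big|_{r_\ell=*}\big),\qquad \psi_C=L_{J_C}\,w_{C,U},
\]
with $\xi_C^\pi=0$ if $J_C=\emptyset$. These are functions of $(u,n,x_J)$ and no longer involve $r$. Finally put
\[
\rho^\pi=\Xi_F(\xi^\pi+\psi),\qquad
\rho^\pi_i=\Xi_F\Big(\big(\xi^\pi_C\,\one\{J_C\subseteq\{\pi_1,\dots,\pi_i\}\}\big)_C\Big)\quad(0\le i\le|J|).
\]

\begin{lemma}[Sequential normalization]\label{lem:norm}
We have $\rho_0^\pi=1$, $\E_{\pi_i}\rho^\pi_i=\rho^\pi_{i-1}$ and $\E_U\rho^\pi=\rho^\pi_{|J|}$. The function $\rho_i^\pi$ depends only on $n_{\pi_1},\dots,n_{\pi_i}$ and on those $x_{\pi_j}$ with $j<i$ and $n_{\pi_j}\ne*$. The function $\rho^\pi$ depends on $x$ only through those $x_v$, $v\in J$, with $n_v\ne*$.
\end{lemma}

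We call the selection, with its given factorization, \textbf{admissible} if $\rho^\pi\ge0$ everywhere for every $\pi$. By Lemma~\ref{lem:norm} all $\rho_i^\pi$ are then nonnegative as well.

\begin{definition}[Conditioned SCM with intervenable set $J$]\label{def:op}
Let the selection be admissible. The SCM $\MJ$ has endogenous nodes $V$. Its exogenous variables $\omega$ are a uniformly random ordering $\pi$ of $J$ and $|J|+1$ independent uniform seeds. Given $x\in\Xc_V$, use the seeds to draw successively
\[
\widehat N_{\pi_i}(x,\omega)\sim\frac{\rho_i^\pi}{\rho_{i-1}^\pi}\,\nu_{\pi_i}\quad(i=1,\dots,|J|),\qquad
\widehat U(x,\omega)\sim\frac{\rho^\pi}{\rho^\pi_{|J|}}\,\Pt .
\]
Each ratio is evaluated at $x$ and the earlier draws, and is read as $1$ if its denominator vanishes. Each draw is a fixed measurable function of its seed, of $\pi$, of the earlier draws, and of the $x_v$ at the earlier nodes $v$ with $\widehat N_v\ne*$. The structural equations are
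\[
X_v=\begin{cases}\widehat N_v(X_V,\omega)&\text{if } v\in J\text{ and }\widehat N_v(X_V,\omega)\ne *,\\ f_v\big(X_V,\widehat U(X_V,\omega)\big)&\text{otherwise.}\end{cases}
\]
\end{definition}

The required functions exist by Lemma~\ref{lem:norm}, because a Markov kernel into a standard measurable space can be realized as a measurable function of its argument and a uniform variable \citep[Lemma~3.22]{kallenberg2002}. Blocks of $U$ that belong to no $W_s$ are not reweighted, and can be kept as separate exogenous variables with their $\Pt$-marginals. For $J=F=\emptyset$ we have $\rho^\pi=1$. Choosing the finest blocks and marginalizing the latent selection variables then gives the conditioned SCM of \citet[Definition~3.5]{chen2024}.

\subsubsection{Properties}

\begin{theorem}[Main result I: Causal semantics]\label{thm:semantics}
If the selection is admissible, then $\MJ$ is a simple SCM. For all $D\subseteq J$, all $T_1,\dots,T_m\subseteq V\sm J$ and all values $x_D,x_{T_1},\dots,x_{T_m}$,
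\[
\Prb_{\MJ}\big(\{X_V(x_D,x_{T_i})\}_{1\le i\le m}\big)=\Prb_M\big(\{X_V(x_D,x_{T_i})\}_{1\le i\le m}\mid X_S(x_D)=1\big).
\]
\end{theorem}

In a simple SCM, intervening on non-ancestors of $S$ does not change $X_S$. Taking $m=1$, $D=T\cap J$ and $T_1=T\sm J$ gives the following.

\begin{corollary}\label{cor:int}
If the selection is admissible and $T\subseteq V$ satisfies $T\cap\anc(S)\subseteq J$, then
\[
\Prb_{\MJ}(X_V\mid\Do(x_T))=\Prb_M(X_V\mid\Do(x_T),X_S=1)\qquad\text{for all }x_T .
\]
\end{corollary}

The next theorem gives a sufficient condition for admissibility in which neither $|V|$ nor $|F|$ appears.

\begin{theorem}[Main result II: A dimension-free criterion]\label{thm:admissible}
An $(\eps,k,\Delta)$-modular selection is admissible if
\begin{equation}\label{eq:criterion}
\Delta\,\eps\,b^k\le\frac{\max\{\alpha,1/k\}}{500}.
\end{equation}
\end{theorem}

\subsection{Limits of representation by SCMs}

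Call $M$ with its selection \textbf{$J$-representable} if some simple SCM $M'$ on $V$ satisfies $\Prb_{M'}(X_V\mid\Do(x_D))=\Prb_M(X_V\mid\Do(x_D),X_S=1)$ for all $D\subseteq J$ and all $x_D$. Nothing is required of the graph or the counterfactuals of $M'$. Let $\eps^*=\eps^*(\eta,\alpha,k,\Delta)$ be the supremum of those $\eps<1$ for which every model with $(\eta,\alpha)$-noise at $J$ and $(\eps,k,\Delta)$-modular selection is $J$-representable.

\begin{theorem}[Main result III: The threshold]\label{thm:sharp}
We have
\[
\Delta b^k\eps^*\ge\frac{\max\{\alpha,1/k\}}{500},\qquad\text{and}\qquad
\Delta b^k\eps^*\le\begin{cases}8&\text{if } b^k\ge12,\\ 120/\alpha&\text{if } k\ge2\text{ and }\alpha>0.\end{cases}
\]
The upper bounds are witnessed by acyclic models in which $J$ is the set of all ancestors of $S$ in $V$. Their state spaces are finite if $\alpha>0$.
\end{theorem}

So neither the base $b$ nor the factor $\Delta$ in \eqref{eq:criterion} can be improved, by this or any other operation with values in simple SCMs. On the family that extends Example~\ref{ex:raters}, our operation loses nothing at all.

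\begin{proposition}[Parity selection]\label{prop:parity}
Let $V=J=\{1,\dots,k\}$, let $X_v=N_v$ be independent uniform signs, and let $p(x)=(1+\eps\prod_vx_v)/2$ with $0\le\eps<1$, regarded as a single factor. The following are equivalent: the selection is admissible; the model is $J$-representable; $\eps\le1/(2^k-1)$.
\end{proposition}

The operation of \citet{chen2024} preserves acyclicity, and ours does not. They show that cycles can be necessary for exact representation. Cycles can be necessary even for a rough approximation.

\begin{proposition}[Acyclic models fail]\label{prop:acyclic}
Take $m$ independent copies of Example~\ref{ex:raters} and retain a unit if every copy does, so that $k=2$ and $\Delta=1$. For every acyclic SCM on these $2m$ signs there is an intervention under which its distribution has total variation distance at least $1-2e^{-m\eps^2/8}$ from the selected interventional distribution.
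\end{proposition}

\subsection{Caveats on modeling interpretation}

The feedback in $\MJ$ describes how an intervention changes the composition of the sample. It need not describe an effect on any individual unit. In the same way, the joint law in $\MJ$ of potential outcomes under \emph{different} interventions on $J$ is a product of the construction, and Theorem~\ref{thm:semantics} makes no claim about it.

There is no conflict with the optimality result of \citet[Theorem~3.17]{chen2024}. That result concerns operations which satisfy \eqref{eq:czm} for all targets. For targets in $J$ we give up conditioning on factual selection and condition instead on selection under the intervention, which is what the experiment measures.

Finally, the equivalence concerns the distribution of the retained units under each hard intervention. An experimenter who also records retention rates, or the natural values of manipulated variables, may be able to tell the two models apart, in agreement with \citet{carey2025}.

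\section{Applications}\label{sec:app}

\subsection{Causal Bayesian networks under latent selection}

For Bayesian networks the hypotheses can be read off the graph and the conditional probability tables.

\begin{corollary}\label{cor:cbn}
Consider a causal Bayesian network with finite state spaces, consisting of observed nodes, latent nodes, and childless binary selection nodes. Let $0<\alpha\le1/2$ and $k,\Delta\ge1$, and assume:
\begin{enumerate}[label=(\roman*)]
\item every observed ancestor of a selection node has two fixed values, each with probability at least $\alpha$ given any configuration of its parents;
\item every selection node $s$ has at most $k$ observed ancestors, shares an ancestor with at most $\Delta$ selection nodes including itself, and equals $1$ with conditional probability in $[c_s(1-\eps),c_s(1+\eps)]$ for some $c_s>0$.
\end{enumerate}
If $\Delta\eps\,(2/\alpha-3+2\alpha)^k\le\alpha/500$, then a single simple SCM on the observed nodes reproduces their selected distribution under every hard intervention on observed nodes.
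\end{corollary}

\begin{proof}
Let $J$ be the set of observed ancestors of selection nodes. For $v\in J$ with distinguished values $a,a'$, write its kernel as $\alpha\delta_a+\alpha\delta_{a'}+(1-2\alpha)Q_v$ with a Markov kernel $Q_v$. For the other observed and latent nodes let $Q_v$ be the kernel itself. Realize each $Q_v$ by a function $f_v$ of the parents and an independent variable $U_v$. This gives an SCM with $(2\alpha,\alpha)$-noise at $J$ that has the interventional distributions of the network, and $b=2/\alpha-3+2\alpha$. Apply Remark~\ref{rem:modular}(3), Theorem~\ref{thm:admissible} and Corollary~\ref{cor:int}, and marginalize the latent nodes.
\end{proof}

This has a consequence for causal discovery. For these networks, even exact knowledge of all selected hard-interventional distributions cannot refute the hypothesis that there is no selection, once feedback and latent confounding are allowed.

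\subsection{Markov random fields and intervention by conditioning}

\begin{corollary}\label{cor:mrf}
Let $q\ge2$, and let $Q(x)\propto\prod_{s\in F}(1+\varphi_s(x_{J_s}))$ be a distribution on $\{1,\dots,q\}^V$. Suppose that $|\varphi_s|\le\eps$, that $1\le|J_s|\le k$, and that each $J_s$ meets $J_{s'}$ for at most $\Delta$ indices $s'\in F$. If
\[
\Delta\eps\,(1+2/q)^k\le\max\{1/q,1/k\}/500,
\]
then there is a simple SCM $M'$ with $\Prb_{M'}(X_V\mid\Do(x_T))=Q(X_V\mid X_T=x_T)$ for all $T\subseteq V$ and all $x_T$.
\end{corollary}

\begin{proof}
Let $J=V$ and let $X_v=N_v$ be independent and uniform, so that $\eta=1$, $\alpha=1/q$ and $b=1+2/q$. With $p=2^{-|F|}\prod_s(1+\varphi_s)$, the selected interventional distributions are the conditionals of $Q$. Apply Theorem~\ref{thm:admissible} and Corollary~\ref{cor:int}.
\end{proof}

\begin{example}[Ising model]
Consider a zero-field Ising model on any finite graph of maximum degree $m$, with couplings of absolute value at most $\beta$. Since $e^{\beta xy}\propto1+xy\tanh\beta$ for signs $x,y$, we can take $q=k=2$, $\eps=\tanh\beta$ and $\Delta=2m$. So whenever $m\beta\le1/8000$, the model and all its conditionals are generated by one system of structural equations that is uniquely solvable under every intervention.
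\end{example}

\section{Discussion}

The ancestors of a latent selection can remain intervenable after the selection has been abstracted away. In the worst case this is possible up to strength of order $1/(\Delta b^k)$, and no further. Private noise is essential: with $\alpha=\eta/2$ we have $b=4/\eta-3+\eta$, so by Theorem~\ref{thm:sharp} the threshold tends to zero with $\eta$, already for $k=\Delta=1$.

We have not optimized the constants, and Theorem~\ref{thm:sharp} does not characterize representability of an individual model. For a given model, admissibility can hold far beyond \eqref{eq:criterion}, as Proposition~\ref{prop:parity} shows. The parameter $k$ counts all nodes of $J$ on which a factor depends, however remotely. It would be useful to have a version that discounts distant ancestors in models where influence decays quickly along directed paths.

\appendix
\section{Proofs}\label{app:proofs}

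We repeatedly use that distinct components $C,C'$ of a set $B\subseteq F$ satisfy $J_C\cap J_{C'}=\emptyset$ and $W_C\cap W_{C'}=\emptyset$.

\subsection{Causal semantics}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
By \eqref{eq:L}, $(L_vH)(*,x)$ does not depend on $x$. So $\psi_C$ involves $x_v$ only if $v\in J_C$ and $n_v\ne*$. The same holds for $\xi^\pi_C$, which moreover involves neither $u$ nor $x_\ell$, where $\ell$ is the last element of $J_C$. This proves the statements about dependence. Since $\xi_C^\pi=0$ when $J_C=\emptyset$, we have $\rho_0^\pi=1$.

The factor $I-\E_\ell$ in $w_{C,\ell}$ gives $\E_\ell\xi_C^\pi=0$. A summand of $\rho_i^\pi$ that is absent from $\rho_{i-1}^\pi$ has exactly one component $C$ with $\pi_i\in J_C$. For this component $\ell=\pi_i$, and the other factors do not involve $n_{\pi_i}$. So $\E_{\pi_i}$ annihilates this summand. The remaining summands do not involve $n_{\pi_i}$, whence $\E_{\pi_i}\rho_i^\pi=\rho_{i-1}^\pi$.

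Finally, the factors in a summand of $\rho^\pi$ depend on disjoint sets of independent blocks of $u$, and $\E_U(\xi_C^\pi+\psi_C)=\xi_C^\pi$. Hence $\E_U\rho^\pi=\rho^\pi_{|J|}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:semantics}]
Let $r$ be the regime of $x_D$. Given $\omega$, define $N^r$ and $U^r$ by running the draws of Definition~\ref{def:op}, using $(r\ov N^r)_v$ in place of $x_v$ whenever $x_v$ is requested. This is well defined, because $x_v$ is requested only after $N^r_v$ has been drawn and only if $N^r_v\ne*$.

\emph{Unique solvability.} Fix $\omega$ and $T\subseteq V\sm J$, and let $x$ solve the equations of $\MJ$ under $\Do(x_D,x_T)$. Suppose that $\widehat N_{\pi_j}(x,\omega)=N^r_{\pi_j}$ for all $j<i$. For each such $v=\pi_j$ with $N^r_v\ne*$, the intervention or the equation at $v$ gives $x_v=(r\ov N^r)_v$. The $i$-th draw thus receives the same arguments in both recursions. By induction $\widehat N(x,\omega)=N^r$, and in the same way $\widehat U(x,\omega)=U^r$. The equations now force
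\begin{equation}\label{eq:solution}
x=G(U^r,r\ov N^r;x_T).
\end{equation}
Conversely, the point \eqref{eq:solution} has $x_v=(r\ov N^r)_v$ whenever $N_v^r\ne*$. The same induction gives $\widehat N(x,\omega)=N^r$ and $\widehat U(x,\omega)=U^r$, so this point solves the equations. It is measurable in $(x_D,x_T,\omega)$. Every intervention has the form $(x_D,x_T)$, so $\MJ$ is simple.

\emph{The law of the draws.} The ratios in Definition~\ref{def:op} telescope. Vanishing denominators cause no difficulty, since by Lemma~\ref{lem:norm} the numerator then vanishes almost everywhere. Hence, given $\pi$, the pair $(U^r,N^r)$ has density $\rho^\pi(u,n,r\ov n)$ relative to $\Pt\otimes\nu$. Coordinates with $(r\ov n)_v=*$ are not read by $\rho^\pi$.

Fix $u$ and $n_{J\sm D}$. Let $\langle\cdot\rangle$ denote the average over $\pi$ and over $n_D\sim\bigotimes_{v\in D}\nu_v$, after substituting $x=r\ov n$. A uniform ordering induces independent uniform orderings on disjoint sets. So the factors in each summand of $\rho^\pi$ are independent under this average, and
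\[
\langle\rho^\pi\rangle=\Xi_F\big((\langle\xi_C^\pi\rangle+\langle\psi_C\rangle)_C\big).
\]
For $v\notin D$ we are in the first case of \eqref{eq:L}, so $L_v$ evaluates its argument at $r_v=*$. For $v\in D$, identity \eqref{eq:unbiased} shows that $L_v$, followed by averaging over $n_v$, evaluates its argument at $r_v$. Here we use that $w_{C,U}$ and the $w_{C,j}$ do not depend on $n_v$ when $r_v\ne*$. It follows that $\langle\psi_C\rangle=w_{C,U}(u,n,r)$.

For $\xi_C^\pi$, condition on the last element $\ell$ of $J_C$. If $\ell\notin D$, the same reasoning gives the average $|J_C|\,w_{C,\ell}(n,r)$. If $\ell\in D$, the average is zero because $\E_\ell\xi^\pi_C=0$. In that case $w_{C,\ell}(n,r)=0$ too, because $w_C(\cdot,\cdot,r)$ does not depend on $n_\ell$. As $\ell$ is uniform on $J_C$, we get $\langle\xi_C^\pi\rangle=\sum_{v\in J_C}w_{C,v}(n,r)$. By \eqref{eq:split} and \eqref{eq:expansion},
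\[
\langle\rho^\pi\rangle=\Xi_F(w)=h_F(u,n,r).
\]

Thus $(U^r,N^r_{J\sm D})$ has the law that $(U,N_{J\sm D})$ has in $M$ given $X_S(x_D)=1$. By \eqref{eq:po} and \eqref{eq:solution}, the tuple $\{X_V(x_D,x_{T_i})\}_i$ is the same function of these variables in both models.
\end{proof}

\subsection{Admissibility}

We need three lemmas. The first is the standard polymer induction \citep{gruber1971,dobrushin1996,scott2005}, written for a Banach algebra so that it can be used twice. Let $C^+$ consist of $C$ and its neighbors in $F$, so that $|C^+|\le\Delta|C|$. Sorting the sets $B\subseteq A$ by the component that contains a given $s\in A$ yields
\begin{equation}\label{eq:recursion}
\Xi_A(\xi)=\Xi_{A\sm s}(\xi)+\sum_{C:\ s\in C\subseteq A}\xi_C\,\Xi_{A\sm C^+}(\xi).
\end{equation}

\begin{lemma}\label{lem:polymer}
Let the $\xi_C$ lie in a commutative Banach algebra with a unit of norm one. Suppose that $\sum_{C\ni s}2^{|C|}\|\xi_C\|\le1/(2\Delta)$ for all $s\in F$. Then every $\Xi_A=\Xi_A(\xi)$ is invertible, and $\|\Xi_A\Xi_{A\sm s}^{-1}-1\|\le1/(2\Delta)$ for $s\in A$. In particular, $\Xi_F>0$ if the $\xi_C$ are real numbers.
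\end{lemma}

\begin{proof}
We use induction on $|A|$, starting from $\Xi_\emptyset=1$. By the induction hypothesis and the Neumann series, $\|\Xi_{B\sm s'}\Xi_B^{-1}\|\le(1-\frac1{2\Delta})^{-1}$ whenever $s'\in B\subsetneq A$. We pass from $A\sm s$ to $A\sm C^+$ by removing at most $\Delta|C|$ elements. Bernoulli's inequality gives
\[
\|\Xi_{A\sm C^+}\Xi_{A\sm s}^{-1}\|\le\big(1-\tfrac1{2\Delta}\big)^{-\Delta|C|}\le2^{|C|}.
\]
Multiplying \eqref{eq:recursion} by $\Xi_{A\sm s}^{-1}$ now proves the bound, and the bound implies that $\Xi_A$ is invertible.
\end{proof}

Next we expand $w_C$ in a series. Introduce commuting indeterminates $\mathsf a_s$, of degree $1$ and support $\{s\}$, and $\mathsf z_C$, of degree $|C|$ and support $C$. The degree $|\mo|$ of a monomial $\mo$ is the sum of the degrees of its factors, and its support is the union of their supports. Let $\overline{\mo}(u,n,r)$ be the function obtained from $\mo$ by substituting
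\begin{equation}\label{eq:subst}
\mathsf a_s\mapsto\varphi_s(u,r\ov n),\qquad \mathsf z_C\mapsto\E_U\E_N\prod_{s\in C}\varphi_s(u,r\ov n).
\end{equation}

\begin{lemma}\label{lem:series}
Let $y=1/(10\Delta)$ and $\eps\le y$. There are uniformly convergent expansions $w_C=\sum_\mo c_\mo\overline{\mo}$ over the monomials of support $C$, such that the numbers $\Omega_C=\sum_\mo|c_\mo|\,y^{|\mo|}$ satisfy
\[
\sum_{C\ni s}(4/9)^{|C|}\,\Omega_C\le\frac{6}{5\Delta}\qquad\text{for all }s\in F.
\]
\end{lemma}

\begin{proof}
We work in the Banach algebra of formal series with norm $\|\sum c_\mo\mo\|=\sum|c_\mo|y^{|\mo|}$. The number of connected sets of size $j$ containing $s$ is at most the number $\frac1j\binom{\Delta j}{j-1}$ of rooted subtrees of size $j$ in the infinite $\Delta$-ary tree. This is at most $(e\Delta)^{j-1}$. Hence
\[
\sum_{C\ni s}2^{|C|}\|\mathsf z_C\|\le\sum_{j\ge1}(e\Delta)^{j-1}(5\Delta)^{-j}=\frac1{(5-e)\Delta}\le\frac1{2\Delta}.
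\]
By Lemma~\ref{lem:polymer} we can define
\[
\mathsf H_A=\Xi_A(\mathsf z)^{-1}\prod_{s\in A}(1+\mathsf a_s),\qquad \mathsf W_A=\sum_{B\subseteq A}(-1)^{|A\sm B|}\mathsf H_B,
\]
and for $s\in A$ we have
\begin{equation}\label{eq:gamma}
\|\mathsf H_A\|\le\gamma\,\|\mathsf H_{A\sm s}\|,\qquad\text{where }\gamma=\frac{1+y}{1-1/(2\Delta)} .
\end{equation}
Note that $\gamma-1\le6/(5\Delta)$ and $\gamma^\Delta\le2e^{1/10}<9/4$.

Since $\eps\le y$, the substitution \eqref{eq:subst} is a contractive homomorphism into the bounded measurable functions. By independence it maps $\Xi_A(\mathsf z)$ to the denominator of $h_A$. It therefore maps $\mathsf H_A$ to $h_A$ and $\mathsf W_A$ to $w_A$. We take the coefficients $c_\mo$ from $\mathsf W_C$, so that $\Omega_C=\|\mathsf W_C\|$.

Setting to zero all indeterminates whose support is not contained in $A$ is a continuous homomorphism that maps $\mathsf H_F$ to $\mathsf H_A$. So $\mathsf H_A$ consists of the terms of $\mathsf H_F$ with support contained in $A$, and $\mathsf W_A$ consists of those with support exactly $A$. Also $\mathsf W_A=\prod_{C\in\comp(A)}\mathsf W_C$. These factors involve disjoint sets of indeterminates, so their norms multiply. Consequently
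\[
\|\mathsf H_A\|=\sum_{B\subseteq A}\|\mathsf W_B\|=\Xi_A(\Omega).
\]
Now \eqref{eq:recursion} and two uses of \eqref{eq:gamma} give
\[
(\gamma-1)\|\mathsf H_{F\sm s}\|\ \ge\ \sum_{C\ni s}\Omega_C\,\|\mathsf H_{F\sm C^+}\|\ \ge\ \|\mathsf H_{F\sm s}\|\sum_{C\ni s}\gamma^{-\Delta|C|}\,\Omega_C ,
\]
which proves the claim.
\end{proof}

The third lemma measures how much Steps (ii) and (iii) amplify one monomial. This is where the base $b$ arises.

\begin{lemma}\label{lem:monomial}
Let $\mo$ have support $C$. Everywhere,
\begin{equation}\label{eq:boundU}
\big|L_{J_C}(I-\E_U)\overline{\mo}\big|\le2(\eps b^k)^{|\mo|}.
\end{equation}
For $\ell\in J_C$ and $t\in[0,1]$, everywhere on $\{r_\ell=*\}$,
\begin{equation}\label{eq:boundN}
\Big|(I-\E_\ell)\prod_{j\in J_C\sm\ell}(L_jK_{j,t})\,\E_U\overline{\mo}\Big|\le2(\eps b^k)^{|\mo|}\,\frac{(b-\alpha t)^{k-1}}{b^k}.
\end{equation}
\end{lemma}

\begin{proof}
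\emph{Two numerical facts.} Put $d=\eta-\alpha$ and $b_+=(2-d)/d$. We claim that
\begin{equation}\label{eq:numerical}
b-2\alpha=1+\frac{2(1-\eta)}{d}\ge1,\qquad b_+\le b\,(b-\alpha).
\end{equation}
The first is a direct computation. For the second, let $\zeta=(1-\alpha)(1-d)/d$. Then $b=1+2\zeta$ and $b_+=1+2\zeta/(1-\alpha)$, and $d\le1-\alpha$ implies $\zeta\ge\alpha$. Therefore
\begin{align*}
b(b-\alpha)-b_+&=4\zeta+4\zeta^2-\alpha-2\alpha\zeta-\frac{2\zeta}{1-\alpha}\\
&\ge\zeta\Big(3+2\alpha-\frac2{1-\alpha}\Big)=\zeta\,\frac{(1-2\alpha)(1+\alpha)}{1-\alpha}\ge0 .
\end{align*}

\emph{A product representation.} Use an independent copy $(U^i,N^i)\sim\Pt\otimes\nu$, $i=1,2,\dots$, for each occurrence of an indeterminate $\mathsf z_{C'}$ in $\mo$. Put $z^0=r\ov n$ and $z^i=r\ov N^i$. Then $\overline{\mo}$ is the expectation of a product $\Phi$ of $|\mo|$ factors $\varphi_s$, each evaluated at $(u,z^0)$ or at some $(U^i,z^i)$. Call the factors of the first kind \emph{outer}. We have $|\Phi|\le\eps^{|\mo|}$. For $j\in J_C$, let $e_j\ge1$ be the number of factors $\varphi_s$ with $j\in J_s$. Then $\sum_je_j\le k|\mo|$.

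Fix $u$ and all $U^i$. What remains is the integral of $\Phi$ against a product over $j\in J_C$ of probability measures. The $j$-th of them is the law of $(z_j^0,z_j^1,\dots)$, and it depends only on $(n_j,r_j)$. Applying $L_jK_{j,t}$ and evaluating at $(n_j,x_j)$ replaces it by a signed measure $\lambda_j$.

\emph{The norm of one coordinate.} Here $\|\cdot\|$ is the total mass of the variation. If $n_j\in\{*,x_j\}$, then $\lambda_j$ is a probability measure. Otherwise put $a=\nu_j(\{x_j\})\le\alpha$ and $d_j=\eta-a\ge d$. By \eqref{eq:L},
\[
\|\lambda_j\|\le\frac{1+(1-\eta)+a}{d_j}=\frac{2-d_j}{d_j}\le b_+ .
\]
The marginal of $\lambda_j$ on $z^i_j$ is $\lambda''$ for $i\ge1$, and $t\lambda'+(1-t)\lambda''$ for $i=0$, where
\[
\lambda'=\frac{(1-a)\delta_{x_j}-(1-\eta)\delta_*}{d_j},\qquad
\lambda''=\frac{\delta_{x_j}-(1-d_j)\nu_j}{d_j}.
\]
In $\lambda''$ the atom of $\nu_j$ at $x_j$ cancels part of $\delta_{x_j}$. Thus
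\[
\|\lambda'\|=1+\frac{2(1-\eta)}{\eta-a}\le b-2\alpha,\qquad
\|\lambda''\|=1+\frac{2(1-a)(1-\eta+a)}{\eta-a}\le b,
\]
because both expressions are nondecreasing in $a$.

If $e_j=1$, then $\Phi$ depends on only one of the $z_j^i$, and we may replace $\lambda_j$ by the corresponding marginal. If $e_j\ge2$, we use $\|\lambda_j\|\le b_+$ and \eqref{eq:numerical}. In all cases coordinate $j$ contributes a factor of at most $b^{e_j}$. If $j\in J_s$ for some outer factor $\varphi_s$, it contributes at most $(b-\alpha t)\,b^{e_j-1}$.

\emph{Conclusion.} These bounds are uniform in $u$ and the $U^i$. Taking $t=1$, so that $K_{j,t}=I$, and allowing a factor $2$ for $I-\E_U$ gives \eqref{eq:boundU}.

The left side of \eqref{eq:boundN} vanishes unless some outer factor $\varphi_s$ has $\ell\in J_s$, since only outer factors depend on $n$. Fix such a factor. The operator $I-\E_\ell$ contributes at most $2$. Use the improved bound for $j\in J_s\sm\ell$ and the bound $b^{e_j}$ for the other $j\ne\ell$. The result is at most
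\[
2\eps^{|\mo|}(b-\alpha t)^{|J_s|-1}\,b^{\sum_je_j-|J_s|}\le2\eps^{|\mo|}(b-\alpha t)^{k-1}\,b^{k(|\mo|-1)},
\]
where we used $b\ge b-\alpha t\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:admissible}]
Put $\kappa=\min\{k,1/\alpha\}\ge1$, with $1/0=\infty$, and $\theta=\eps b^k/y$. Condition \eqref{eq:criterion} says that $\theta\le1/(50\kappa)$. In particular $\eps\le y$, so Lemma~\ref{lem:series} applies. All operators in Steps (ii) and (iii) are bounded in the supremum norm, so they can be applied to the series for $w_C$ term by term. We have $|J_C|\le k|C|$ and
\[
k\int_0^1(b-\alpha t)^{k-1}dt\le\min\{kb^{k-1},\,b^k/\alpha\}\le\kappa b^k .
\]
A monomial of support $C$ has degree at least $|C|$. Hence Lemma~\ref{lem:monomial} gives, everywhere and for every $\pi$,
\[
|\xi_C^\pi|+|\psi_C|\le(2\kappa|C|+2)\sum_\mo|c_\mo|(\eps b^k)^{|\mo|}\le4\kappa|C|\,\theta^{|C|}\,\Omega_C .
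\]
Since $9\theta/2\le1/2$, we have $j(9\theta/2)^j\le9\theta/2$ for all $j\ge1$. By Lemma~\ref{lem:series},
\[
\sum_{C\ni s}2^{|C|}|\xi_C^\pi+\psi_C|\le4\kappa\sum_{C\ni s}|C|\Big(\frac{9\theta}2\Big)^{|C|}\Big(\frac49\Big)^{|C|}\Omega_C\le18\kappa\theta\cdot\frac6{5\Delta}<\frac1{2\Delta}.
\]
Lemma~\ref{lem:polymer}, applied to real numbers at each point $(u,n,x)$, shows that $\rho^\pi>0$.
\end{proof}

\subsection{Limits of representation}

The following inequality is due to \citet{kang2006} for acyclic models. We include a proof for simple SCMs.

\begin{lemma}\label{lem:kt}
Let $M'$ be a simple SCM on $V$, let $J\subseteq V$ and $x\in\Xc_V$. Then
\[
\sum_{R\subseteq J}(-1)^{|R|}\,\Prb_{M'}\big(X_V=x\mid\Do(x_{J\sm R})\big)\ge0 .
\]
\end{lemma}

\begin{proof}
Let $f'$ be the mechanism of $M'$, and let $\mathcal E_v$ be the event $\{f'_v(x,X_W)=x_v\}$. By unique solvability, the probability indexed by $R$ is that of $\bigcap_{v\in(V\sm J)\cup R}\mathcal E_v$. By inclusion--exclusion, the sum is the probability that $\mathcal E_v$ occurs for every $v\notin J$ and for no $v\in J$.
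\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The lower bound follows from Theorems~\ref{thm:semantics} and~\ref{thm:admissible}. For the upper bounds it suffices to construct a model that is not $J$-representable whenever $\eps<1$ and $\Delta\eps b^k$ is at least the stated constant.

\emph{The model.} Let $J=\{1,\dots,k\}$ and $V=J\cup\{0\}$. Let $U$ be uniform on $\{0,1\}$, and let $f_v(x,u)=u$ for all $v\in V$. For $v\in J$, the state space contains $0$ and $1$, and $\nu_v(\{0\})=\alpha$. The remaining mass $d=\eta-\alpha$ of $\nu_v$ on $\Xc_v$ is spread over nonzero values, with atoms of size at most $\alpha$. Finitely many values suffice if $\alpha>0$. Let $\chi(x)=(-1)^{|\{v\in J:\,x_v\ne0\}|}$, and for $\eps'\in(0,\eps]$ put
\[
p(x,u)=\Big(\frac{1+\eps'u\chi(x)}2\Big)^{\Delta}.
\]
This selection is $(\eps,k,\Delta)$-modular, with $\Delta$ equal factors. The model is acyclic, and node $0$ is not an ancestor of $S$.

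Define $A_0,A_1$ by $A_0\pm A_1=(1\pm\eps')^\Delta$. Then $2^\Delta p$ equals $1$ if $u=0$, and $A_0+A_1\chi$ if $u=1$. Put $\tau=A_1/(1+A_0)<1$. Since $A_1\ge\Delta\eps'$ and $A_0\le1+A_1$, continuity in $\eps'$ shows that every value
\begin{equation}\label{eq:tau}
0<\tau\le\frac{\Delta\eps}{2+\Delta\eps}
\end{equation}
is attained.

\emph{The inequality.} Set the nodes in $J\sm R$ to $0$. Given $U=0$, each node of $R$ equals $0$ with probability $c=1-d$. Given $U=1$, each equals $0$ with probability $\alpha$, so that $\chi$ has mean $\lambda^{|R|}$ with $\lambda=2\alpha-1\in[-1,0]$. As $X_0=U$,
\[
\Prb_M\big(X_V=0\mid\Do(X_{J\sm R}=0),X_S=1\big)=\frac{c^{|R|}}{(1+A_0)(1+\tau\lambda^{|R|})}.
\]
By Lemma~\ref{lem:kt}, $J$-representability requires
\[
\Lambda_k:=\sum_{j=0}^k\binom kj\frac{(-c)^j}{1+\tau\lambda^j}=\sum_{i\ge0}(-\tau)^i(1-c\lambda^i)^k\ \ge0,
\]
where $0^0=1$. Now $1-c=d$ and $1-c\lambda=bd$, while $|1-c\lambda^i|\le1+c|\lambda|=bd$ for $i\ge2$. Therefore
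\[
\Lambda_k\le d^k\Big(1-\tau b^k+\frac{\tau^2b^k}{1-\tau}\Big).
\]

\emph{The first bound.} Let $b^k\ge12$ and $\Delta\eps b^k\ge8$. Then $\Delta\eps/(2+\Delta\eps)\ge8/(2b^k+8)\ge3/b^k$, so by \eqref{eq:tau} we can take $\tau=3/b^k\le1/4$. This gives $\Lambda_k\le d^k(1-3+1)<0$.

\emph{The second bound.} Let $k\ge2$, $\alpha>0$ and $\Delta\eps b^k\ge120/\alpha$. By the first bound we may assume $b^k<12$, so that $\Delta\eps\ge10/\alpha$. Use the model with $|J|=2$, which is also $(\eps,k,\Delta)$-modular. By \eqref{eq:tau} we can take $\tau=1-\alpha/5\ge9/10$. Then $1+\tau\lambda=1-\tau+2\alpha\tau\le11\alpha/5$. Since $c\ge\alpha$ and $\alpha\le1/2$, we have $c/\alpha\ge\max\{1,2c\}$. Hence
\[
\Lambda_2=\frac1{1+\tau}-\frac{2c}{1+\tau\lambda}+\frac{c^2}{1+\tau\lambda^2}\le\frac{10}{19}-\frac{10}{11}\max\{1,2c\}+c^2 .
\]
The right side is increasing in $c$ on $[0,\frac12]$, convex on $[\frac12,1]$, and negative at $c=\frac12$ and $c=1$. So $\Lambda_2<0$.
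\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:parity}]
Here $\eta=1$, $\alpha=1/2$ and $U$ is trivial. We take $f_v=1$; this value is used with probability zero. Admissibility implies $J$-representability by Theorem~\ref{thm:semantics}.

Suppose that the model is $J$-representable, and apply Lemma~\ref{lem:kt} at $x=(1,\dots,1)$. The term for $R=\emptyset$ is $1$, and the probability for $R\ne\emptyset$ is $2^{-|R|}(1+\eps)$. Thus $1+(1+\eps)(2^{-k}-1)\ge0$, that is, $\eps\le1/(2^k-1)$.

It remains to compute $\rho^\pi$. The only connected set is $C=F$, and $\psi_C=0$. Let $\ell=\pi_k$. On $\{r_\ell=*\}$ the denominator of $h_F$ is $1$, so $w_C=\eps\prod_v(r\ov n)_v$, where a value $*$ in the product is read as $1$. For $j\ne\ell$, the operator $K_{j,t}$ multiplies the $j$-th factor by $t$ if $r_j=*$, and leaves it unchanged otherwise. By \eqref{eq:L}, applying $L_j$ then gives a number of modulus $t$ if $n_j\in\{*,x_j\}$, and gives $(2-t)x_j$ if $n_j=-x_j$. Hence
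\[
|\rho^\pi-1|=|\xi_C^\pi|\le\eps k\int_0^1(2-t)^{k-1}dt=\eps(2^k-1),
\]
so $\eps\le1/(2^k-1)$ implies admissibility. For $k=2$ this computation gives the model of Example~\ref{ex:raters}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:acyclic}]
Fix a topological order of the acyclic SCM. In the $i$-th pair call the earlier variable $Y_i$ and the later one $Z_i$, and number the pairs so that $Z_1,\dots,Z_m$ appear in this order. Consider $\Do(Z=z)$, with $z$ uniform on $\{-1,1\}^m$. In the acyclic SCM, $Y_i$ is a function of the exogenous variables and of $z_1,\dots,z_{i-1}$. The products $Y_iz_i$ are therefore independent uniform signs. In the selected model, for each fixed $z$, they are independent signs with mean $\eps$.

By Hoeffding's inequality, the event $\{\sum_iY_iz_i\ge m\eps/2\}$ has probability at most $e^{-m\eps^2/8}$ in the acyclic SCM, on average over $z$ and hence for some $z$. In the selected model it has probability at least $1-e^{-m\eps^2/8}$ for every $z$.
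\end{proof}

\end{document}
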